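# A Short Proof of the Sharp Jackson and Bernstein Inequalities for N-term Approximation in Sequence Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the sharp Jackson and Bernstein inequalities of Garrigós and Hernández for the sequence spaces $\mathfrak f^s_{p,r}$ and $\mathfrak b^\alpha_{\tau,q}$. The hypotheses are the original ones: any real dilation matrix with $|\det M|>1$, $0<p,\tau,q<\infty$, $0<r\le\infty$ and $\alpha/d-1/\tau=s/d-1/p$, with $\max\{\tau,q\}<p$ for the first inequality and $\min\{\tau,q\}<p$ for the second. Both follow in a few lines from one estimate, whose proof uses only the monotonicity of a function and the sum of a geometric series. As an application, we recover the description of the $N$-term approximation spaces.

## 1. Introduction

Wavelet expansions turn many questions of non-linear approximation into questions about sequences. Let $\mathfrak f$ be a sequence space, and let $\Sigma_N$ be the set of sequences with at most $N$ non-zero entries. The decay of the error
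$$\sigma_N(\mathbf c)_{\mathfrak f}=\inf_{\mathbf g\in\Sigma_N}\|\mathbf c-\mathbf g\|_{\mathfrak f}$$
is usually studied by finding a second space $\mathfrak b$ which satisfies *Jackson and Bernstein inequalities*:
$$\sigma_N(\mathbf c)_{\mathfrak f}\le C(N+1)^{-\varepsilon}\|\mathbf c\|_{\mathfrak b},\qquad \mathbf c\in\mathfrak b,\tag{1.1}$$
$$\|\mathbf c\|_{\mathfrak b}\le CN^{\varepsilon}\|\mathbf c\|_{\mathfrak f},\qquad \mathbf c\in\Sigma_N.\tag{1.2}$$

For wavelets in $L^p$, such estimates go back to DeVore, Jawerth and Popov [3]. Kyriazis [13] treated isotropic Besov and Triebel-Lizorkin spaces. Garrigós and Hernández [5, Theorems 4.3 and 5.4] found the best exponents for $\mathfrak f=\mathfrak f^s_{p,r}$ and $\mathfrak b=\mathfrak b^\alpha_{\tau,q}$, with a general dilation matrix. When $p,\tau,q<\infty$ and $\alpha/d-1/\tau=s/d-1/p$, the best exponent is $1/t-1/p$, where $t=\max\{\tau,q\}$ in (1.1) and $t=\min\{\tau,q\}$ in (1.2), provided that $t<p$. The purpose of this note is to give a simpler proof of these two theorems.

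The proof in [5] has three stages. Following [11], one first bounds the norms of normalized indicator sequences from above and below (*democracy*). One then places $\mathfrak f$ between two Lorentz spaces, using rearrangements, a power triangle inequality and completeness. Finally, one estimates the rearranged coefficients. This method is developed further in [6, 10].

There are also more direct tools, a different one for each inequality. The classical proof of (1.2) sums over the cubes containing a point, compares with the smallest one, and applies Hölder's inequality; see [2]. For (1.1), Stechkin's argument for $\ell_p$ (see [14, 2]) can be combined with a Gagliardo-Nirenberg inequality derived from Oru's lemma [1, Lemma 3.7]. Inequalities of this last kind were used in $N$-term approximation by Hansen and Sickel [8]; see also [15].

Here a single estimate, Lemma 2.2, does the work for both theorems. It says that the function
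$$\varphi(z)=\min\{z^{1-\delta},z^{1+\delta}\},\qquad 0<\delta<1,$$
applied to each entry of a non-negative sequence, turns a bound for a supremum over the scales into a bound for any $\ell_\rho$-sum over the scales. The branch $z\le1$ gives Jackson's inequality, and the branch $z>1$ gives Bernstein's. The two proofs need no democracy, rearrangements, Lorentz spaces or completeness, and use neither Hölder's inequality nor a triangle inequality. The constants are explicit.

Two of the ideas are classical. Splitting a sum over scales at a level which depends on the point is the device of Hedberg [9] and of Oru's lemma. In fact, for sequences bounded by $1$, Lemma 2.2 is in substance a case of that lemma. Thresholding is the standard way of choosing the $N$ terms [14, 3]. Our contribution is the formulation in terms of $\varphi$, which reduces the estimate to monotonicity and makes it serve in both directions.

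Sections 2–4 contain the complete proof, including sharpness. Section 5 derives the characterization of the approximation spaces and is not needed for the main theorems.

## 2. Sequence Spaces and a Basic Estimate

Fix a real $d\times d$ matrix $M$ with $\mu:=|\det M|>1$. Sequences are indexed by the blocks
$$I=M^{-j}([0,1)^d+\mathbf k),\qquad j\in\mathbb Z,\ \mathbf k\in\mathbb Z^d.$$
The blocks of level $j$ have volume $\mu^{-j}$ and partition $\mathbb R^d$. Blocks of different levels need not be nested. We write $\mathbf e_I$ for the unit sequences. The following spaces are those of Frazier and Jawerth [4], in the generality of [5].

**Definition 2.1.** Let $s,\alpha\in\mathbb R$, $0<p<\infty$ and $0<r,\tau,q\le\infty$. The spaces $\mathfrak f^s_{p,r}$ and $\mathfrak b^\alpha_{\tau,q}$ of complex sequences $\mathbf c=\{c_I\}$ are defined by the quasi-norms
$$\|\mathbf c\|_{\mathfrak f^s_{p,r}}=\Big\|\Big[\sum_I\big(|I|^{-s/d-1/2}|c_I|\chi_I\big)^r\Big]^{1/r}\Big\|_{L^p(\mathbb R^d)},$$
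$$\|\mathbf c\|_{\mathfrak b^\alpha_{\tau,q}}=\Big[\sum_{j\in\mathbb Z}\Big(\sum_{|I|=\mu^{-j}}\big(|I|^{-\alpha/d+1/\tau-1/2}|c_I|\big)^\tau\Big)^{q/\tau}\Big]^{1/q},$$
with suprema for infinite exponents.

Until the end of Section 4 we abbreviate these spaces to $\mathfrak f$ and $\mathfrak b$. To each $\mathbf c$ we attach its *normalized coefficients*
$$x_I=\|c_I\mathbf e_I\|_{\mathfrak f}=|I|^{-s/d+1/p-1/2}|c_I|.$$
Under the scaling relation
$$\frac\alpha d-\frac1\tau=\frac sd-\frac1p,\tag{2.1}$$
$\|\mathbf c\|_{\mathfrak b}$ is the $\ell_q(\ell_\tau)$ quasi-norm of $x$. Since $\ell_t$ quasi-norms decrease as $t$ grows, (2.1) implies
$$\|x\|_{\ell_{\max\{\tau,q\}}}\le\|\mathbf c\|_{\mathfrak b}\le\|x\|_{\ell_{\min\{\tau,q\}}}.\tag{2.2}$$

For a non-negative sequence $a=\{a_I\}$ and $0<\rho\le\infty$, put
$$E_\rho(a)=\int_{\mathbb R^d}\Big\|\Big\{\frac{a_I}{|I|}\Big\}_{I\ni y}\Big\|_{\ell_\rho}\,dy\ \in[0,\infty].$$
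This quantity increases with $a$. Directly from the definitions,
$$E_\infty(a)\le E_\rho(a),\qquad E_1(a)=\sum_Ia_I,\qquad E_{r/p}(x^p)=\|\mathbf c\|_{\mathfrak f}^p.\tag{2.3}$$
Here and below, functions act on sequences entry by entry.

**Lemma 2.2.** *Let $0<\delta<1$ and $\varphi(z)=\min\{z^{1-\delta},z^{1+\delta}\}$. For every non-negative sequence $a$ and every $0<\rho\le\infty$,*
$$E_\rho(\varphi(a))\le K_\rho\,E_\infty(a),$$
*where $K_\rho=\big(2/(1-\mu^{-\delta\rho})\big)^{1/\rho}$ for $\rho<\infty$, and $K_\infty=1$.*

*Proof.* We compare the integrands at a point $y$. Let $H=\sup_{I\ni y}a_I/|I|$. There is nothing to prove if $H=0$ or $H=\infty$. Otherwise put $z_I=H|I|$, so that $a_I\le z_I$ for $I\ni y$. Since $\varphi$ is increasing,
$$\frac{\varphi(a_I)}{|I|}\le H\,\frac{\varphi(z_I)}{z_I}=H\min\{z_I^{-\delta},z_I^{\delta}\}.$$
The point $y$ lies in one block of each level, so $z_I$ takes each value $H\mu^{-j}$, $j\in\mathbb Z$, once. The minima on the right therefore form two geometric sequences, one for $z_I\le1$ and one for $z_I>1$. Each has first term at most $1$ and ratio $\mu^{-\delta}$. Hence the $\ell_\rho$ quasi-norm of the left side is at most $K_\rho H$. ∎

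For sharpness only, we record some test sequences. For a finite set $\Gamma$ of blocks, let $\tilde{\mathbf 1}_\Gamma=\sum_{I\in\Gamma}\mathbf e_I/\|\mathbf e_I\|_{\mathfrak f}$. Suppose that $\Gamma$ consists of $n$ pairwise disjoint blocks. Their levels can be prescribed freely, by taking them far apart. For sequences supported in $\Gamma$ we have $\|\mathbf c\|_{\mathfrak f}=\|x\|_{\ell_p}$. Subtracting an element of $\Sigma_N$ from $\tilde{\mathbf 1}_\Gamma$ leaves at least $n-N$ of its non-zero entries unchanged, and so
$$\sigma_N(\tilde{\mathbf 1}_\Gamma)_{\mathfrak f}=(n-N)^{1/p},\qquad 0\le N\le n.\tag{2.4}$$
With $\kappa=(s/d-1/p)-(\alpha/d-1/\tau)$, we also have
$$\|\tilde{\mathbf 1}_\Gamma\|_{\mathfrak b}=\begin{cases}\mu^{-j\kappa}\,n^{1/\tau}&\text{if all the blocks have level }j,\\ n^{1/q}&\text{if their levels are distinct and }\kappa=0.\end{cases}\tag{2.5}$$

## 3. Jackson Inequalities

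We begin with the restrictions which (1.1) places on the indices.

**Proposition 3.1.** *If (1.1) holds for some $N\ge0$, then (2.1) holds. If it holds for all $N\ge0$, with fixed $C$ and $\varepsilon>0$, then $\max\{\tau,q\}<p$ and $\varepsilon\le1/\max\{\tau,q\}-1/p$.*

*Proof.* Taking $n=N+1$ in (2.4) and (2.5) gives $1\le C'\mu^{-j\kappa}$ for all $j\in\mathbb Z$, so $\kappa=0$. Taking $n=2N$ in both cases of (2.5) then gives
$$N^{1/p}\le CN^{-\varepsilon}(2N)^{1/\max\{\tau,q\}}.$$
Let $N\to\infty$. ∎

These conditions are also sufficient.

**Theorem 3.2.** *Let $s,\alpha\in\mathbb R$, $0<p,\tau,q<\infty$ and $0<r\le\infty$. Assume (2.1) and $t:=\max\{\tau,q\}<p$. Then, for every $\mathbf c\in\mathfrak b^\alpha_{\tau,q}$,*
$$\sigma_N(\mathbf c)_{\mathfrak f^s_{p,r}}\le C(N+1)^{-(1/t-1/p)}\|\mathbf c\|_{\mathfrak b^\alpha_{\tau,q}},\qquad N=0,1,2,\dots$$
*One may take $C=K_{r/p}^{1/p}$, with $\delta=1-t/p$.*

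*Proof.* Let $\mathbf c\neq0$. By (2.2) and homogeneity, we may assume that $\sum_Ix_I^t=N+1$. Then at most $N$ indices have $x_I>1$, and we approximate $\mathbf c$ by keeping those entries. At every other index,
$$x_I^p\le x_I^{t(1+\delta)}=\varphi(x_I^t),$$
because $t(1+\delta)=p(1-\delta^2)<p$. By (2.3) and Lemma 2.2,
$$\sigma_N(\mathbf c)_{\mathfrak f}^p\le E_{r/p}(\varphi(x^t))\le K_{r/p}\,E_1(x^t)=K_{r/p}\,(N+1).$$
This is the assertion, since $(N+1)^{1/t}=\|x\|_{\ell_t}\le\|\mathbf c\|_{\mathfrak b}$. ∎

**Remark 3.3.** We did not assume that $\mathbf c\in\mathfrak f$. The case $N=0$ thus proves the embedding $\mathfrak b\hookrightarrow\mathfrak f$ for these indices.

## 4. Bernstein Inequalities

Again we give the necessary conditions first.

**Proposition 4.1.** *If (1.2) holds for some $N\ge1$, then (2.1) holds. If it holds for all $N\ge1$, with fixed $C$ and $\varepsilon$, then $\varepsilon\ge1/\min\{\tau,q\}-1/p$.*

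*Proof.* By (2.4), $\|\tilde{\mathbf 1}_\Gamma\|_{\mathfrak f}=n^{1/p}$. Taking $n=1$ in (2.5) gives $\mu^{-j\kappa}\le C'$ for all $j\in\mathbb Z$, so $\kappa=0$. Taking $n=N$ gives $N^{1/\min\{\tau,q\}}\le CN^{\varepsilon+1/p}$. Let $N\to\infty$. ∎

**Theorem 4.2.** *Let $s,\alpha\in\mathbb R$, $0<p,\tau,q<\infty$ and $0<r\le\infty$. Assume (2.1) and $t:=\min\{\tau,q\}<p$. Then*
$$\|\mathbf c\|_{\mathfrak b^\alpha_{\tau,q}}\le CN^{1/t-1/p}\|\mathbf c\|_{\mathfrak f^s_{p,r}},\qquad\mathbf c\in\Sigma_N,\ N=1,2,\dots$$
*One may take $C=(1+K_1)^{1/t}$, with $\delta=1-t/p$.*

*Proof.* Let $\mathbf c\ne0$. By homogeneity, we may assume that $\|\mathbf c\|_{\mathfrak f}^p=N$. The entries with $x_I\le1$ contribute at most $N$ to $\sum_Ix_I^t$. At every other index, $x_I^t=\varphi(x_I^p)$, because $t=p(1-\delta)$. By (2.3) and Lemma 2.2,
$$\sum_Ix_I^t\le N+E_1(\varphi(x^p))\le N+K_1\,E_{r/p}(x^p)=(1+K_1)\,N.$$
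This is the assertion, since $\|\mathbf c\|_{\mathfrak b}\le\|x\|_{\ell_t}$ by (2.2). ∎

**Remark 4.3.** Both proofs apply unchanged to sequences supported in any fixed subfamily of blocks, which covers the inhomogeneous spaces. If each block is repeated $m$ times, as for a wavelet system with $m$ generators, replace $2$ by $2m$ in $K_\rho$.

## 5. Applications to Approximation Spaces

We now recover [5, Theorem 6.1], versions of which appear in [7, 12]. The deduction uses standard arguments of Hardy and absorption type. It does not require interpolation theory.

### 5.1. Characterization by Lorentz spaces

In this section $\mathfrak f$ is any quasi-Banach space of sequences on a countable set which contains the $\mathbf e_I$ and is *monotone*. This means that if $\mathbf c\in\mathfrak f$ and $|g_I|\le|c_I|$ for all $I$, then $\mathbf g\in\mathfrak f$ and $\|\mathbf g\|_{\mathfrak f}\le\|\mathbf c\|_{\mathfrak f}$.

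We keep the notation $x_I=\|c_I\mathbf e_I\|_{\mathfrak f}$. When $x$ tends to zero, $x_k^*$ denotes its $k$-th largest entry. The approximation and Lorentz spaces are defined by
$$\|\mathbf c\|_{A^\gamma_q(\mathfrak f)}=\|\mathbf c\|_{\mathfrak f}+\Big[\sum_{N\ge1}\big(N^\gamma\sigma_N(\mathbf c)_{\mathfrak f}\big)^q\frac1N\Big]^{1/q},\qquad
\|\mathbf c\|_{\ell_{\tau,q}(\mathfrak f)}=\Big[\sum_{k\ge1}\big(k^{1/\tau}x_k^*\big)^q\frac1k\Big]^{1/q},$$
with suprema if $q=\infty$. For $0<t<p<\infty$, consider the properties
$$x\in\ell_t\ \Longrightarrow\ \mathbf c\in\mathfrak f\ \text{ and }\ \sigma_N(\mathbf c)_{\mathfrak f}\le C_t(N+1)^{1/p-1/t}\|x\|_{\ell_t}\quad(N\ge0),\tag{5.1}$$
$$\mathbf c\in\Sigma_N\ \Longrightarrow\ \|x\|_{\ell_t}\le C_tN^{1/t-1/p}\|\mathbf c\|_{\mathfrak f}\quad(N\ge1).\tag{5.2}$$
For $\mathfrak f^s_{p,r}$, these are Theorems 3.2 and 4.2 with $\tau=q=t$.

**Theorem 5.1.** *Let $\mathfrak f$ be as above and $0<p<\infty$. Suppose that (5.1) and (5.2) hold for every $0<t<p$. If $\gamma>0$, $0<q\le\infty$ and $1/\tau=\gamma+1/p$, then*
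$$A^\gamma_q(\mathfrak f)=\ell_{\tau,q}(\mathfrak f),$$
*with equivalent quasi-norms.*

*Proof.* Fix $t\in(\tau,p)$ and put $\eta=1/\tau-1/t>0$. By (5.2) and monotonicity,
$$hk^{1/p}\le C\|\mathbf c\|_{\mathfrak f}\quad\text{whenever $k$ entries of $x$ are at least $h$.}\tag{5.3}$$
In particular, $x$ tends to zero for $\mathbf c$ in either space. For $n\ge0$, set
$$u_n=2^{n/\tau}x^*_{2^n},\qquad v_n=2^{n\gamma}\sigma_{2^n-1}(\mathbf c)_{\mathfrak f}.$$
Since $x_k^*$ and $\sigma_N$ are non-increasing, the Lorentz and approximation quasi-norms are equivalent to $\|u\|_{\ell_q}$ and $\|v\|_{\ell_q}$, respectively.

Subtracting an element of $\Sigma_{2^n-1}$ leaves at least $2^n$ of the $2^{n+1}$ largest normalized coefficients unchanged. So (5.3) gives $u_{n+1}\le Cv_n$. Also $u_0\le v_0$, and hence $\|u\|_{\ell_q}\le C\|v\|_{\ell_q}$.

Conversely, let $u\in\ell_q$. Then
$$\sum_{k\ge2^n}(x_k^*)^t\le\sum_{m\ge n}(2^{-m\eta}u_m)^t<\infty.$$
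Remove the $2^n-1$ largest normalized coefficients, and apply (5.1) with $N=2^n$ to the remainder. This gives
$$v_{n+1}\le C\Big[\sum_{m\ge n}\big(2^{-(m-n)\eta}u_m\big)^t\Big]^{1/t}\le C'\sup_{m\ge n}2^{-(m-n)\eta/2}u_m.$$
By (5.1) with $N=0$, the bound for $v_1$ also holds for $v_0$. This settles the case $q=\infty$. For $q<\infty$, take $q$-th powers, bound the supremum by a sum, and sum in $n$ to get $\|v\|_{\ell_q}\le C\|u\|_{\ell_q}$. ∎

**Corollary 5.2.** *Let $s\in\mathbb R$, $0<p<\infty$, $0<r\le\infty$, $\gamma>0$ and $1/\tau=\gamma/d+1/p$. Then*
$$A^{\gamma/d}_\tau(\mathfrak f^s_{p,r})=A^{\gamma/d}_\tau(\mathfrak b^s_{p,p})=\mathfrak b^{s+\gamma}_{\tau,\tau}.$$

*Proof.* Use Theorem 5.1 and (2.2) with $q=\tau$, and note that $\mathfrak b^s_{p,p}=\mathfrak f^s_{p,p}$. ∎

### 5.2. General $p$-spaces

The characterization in [5] is stated for *$p$-spaces*. These are the spaces $\mathfrak f$ as above for which there is a constant $D$ with
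$$D^{-1}(\operatorname{Card}\Gamma)^{1/p}\le\|\tilde{\mathbf 1}_\Gamma\|_{\mathfrak f}\le D(\operatorname{Card}\Gamma)^{1/p}\qquad\text{for all finite }\Gamma.$$
Theorem 5.1 covers them too.

**Proposition 5.3.** *If $0<t<p<\infty$, every $p$-space satisfies (5.1) and (5.2).*

*Proof.* Monotonicity gives $x_k^*\le Dk^{-1/p}\|\mathbf c\|_{\mathfrak f}$. Summing $t$-th powers over $k\le N$ proves (5.2).

For (5.1), normalize and threshold as in Theorem 3.2. It then suffices to find $L$ such that
$$\mathbf c\in\mathfrak f\ \text{ and }\ \|\mathbf c\|_{\mathfrak f}\le L\|x\|_{\ell_t}^{t/p}\qquad\text{whenever }x\in\ell_t\text{ and }\sup_Ix_I\le1.\tag{5.4}$$
Let $L_n$ be the best constant in (5.4) for $\mathbf c\in\Sigma_n$. It is finite, since $L_n\le Dn^{1/p}$. Let $Q\ge1$ be the constant in the quasi-triangle inequality, and choose $h\in(0,1)$ with $Qh^{1-t/p}=1/2$.

The part of $\mathbf c$ where $x_I>h$ has at most $h^{-t}\|x\|_{\ell_t}^t$ entries, so its quasi-norm is at most $Dh^{-t/p}\|x\|_{\ell_t}^{t/p}$. Applying the definition of $L_n$ to the other part, divided by $h$, we obtain
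$$L_n\le Q\big(Dh^{-t/p}+h^{1-t/p}L_n\big).$$
Hence $L_n\le2QDh^{-t/p}$ for all $n$, which proves (5.4) for finitely supported sequences.

For general $\mathbf c$ as in (5.4), this bound shows that the partial sums of $\sum_Ic_I\mathbf e_I$ form a Cauchy sequence in $\mathfrak f$. The coordinates are continuous by monotonicity, so the limit is $\mathbf c$. Thus (5.4) holds with $L=Q\sup_nL_n$. ∎

**Remark 5.4.** The Lorentz-space versions of the two inequalities for $p$-spaces, [5, Propositions 4.4 and 5.5], follow from Theorem 5.1. For the first, take $q=\infty$. For the second, use $\|\mathbf c\|_{A^\gamma_q(\mathfrak f)}\le CN^\gamma\|\mathbf c\|_{\mathfrak f}$ for $\mathbf c\in\Sigma_N$. The interpolation identities, and the transfer to function spaces through biorthogonal wavelet systems, are then obtained as in [5, Section 6]. We make no change to those steps.

## References

[1] H. Brezis and P. Mironescu, *Gagliardo-Nirenberg, composition and products in fractional Sobolev spaces*, J. Evol. Equ. **1** (2001), 387–404.

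[2] R. A. DeVore, *Nonlinear approximation*, Acta Numer. **7** (1998), 51–150.

[3] R. A. DeVore, B. Jawerth and V. A. Popov, *Compression of wavelet decompositions*, Amer. J. Math. **114** (1992), 737–785.

[4] M. Frazier and B. Jawerth, *A discrete transform and decompositions of distribution spaces*, J. Funct. Anal. **93** (1990), 34–170.

[5] G. Garrigós and E. Hernández, *Sharp Jackson and Bernstein inequalities for N-term approximation in sequence spaces with applications*, Indiana Univ. Math. J. **53** (2004), 1739–1762.

[6] G. Garrigós, E. Hernández and M. de Natividade, *Democracy functions and optimal embeddings for approximation spaces*, arXiv:0911.4900.

[7] R. Gribonval and M. Nielsen, *Some remarks on non-linear approximation with Schauder bases*, East J. Approx. **7** (2001), 267–285.

[8] M. Hansen and W. Sickel, *Best m-term approximation and Lizorkin-Triebel spaces*, J. Approx. Theory **163** (2011), 923–954.

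[9] L. I. Hedberg, *On certain convolution inequalities*, Proc. Amer. Math. Soc. **36** (1972), 505–510.

[10] E. Hernández and D. Vera, *Restricted non-linear approximation in sequence spaces and applications to wavelet bases and interpolation*, arXiv:1108.2610.

[11] C. C. Hsiao, B. Jawerth, B. J. Lucier and X. M. Yu, *Near optimal compression of orthonormal wavelet expansions*, in Wavelets: Mathematics and Applications, CRC, Boca Raton, 1994, 425–446.

[12] G. Kerkyacharian and D. Picard, *Entropy, universal coding, approximation, and bases properties*, Constr. Approx. **20** (2004), 1–37.

[13] G. Kyriazis, *Non-linear approximation and interpolation spaces*, J. Approx. Theory **113** (2001), 110–126.

[14] S. B. Stechkin, *On absolute convergence of orthogonal series*, Dokl. Akad. Nauk SSSR **102** (1955), 37–40.

[15] H. Triebel, *Tempered homogeneous function spaces, II*, arXiv:1601.00432.

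**Key words and phrases:** $N$-term approximation, Jackson and Bernstein inequalities, thresholding, Besov and Triebel-Lizorkin sequence spaces.

**Mathematics Subject Classification:** 41A17, 42C40.
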